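\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lc}{\mathcal{L}_{\mathrm{cost}}}
\newcommand{\Ls}{\mathcal{L}^{*}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hel}{\mathsf{H}}

\title{An Exact Connection Between Generative Adversarial Networks and Inverse Reinforcement Learning, with Global Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finn, Christiano, Abbeel and Levine showed that a generative adversarial network (GAN) whose discriminator is given the generator's density follows the gradient of an importance-sampling surrogate for maximum entropy inverse reinforcement learning (IRL). The surrogate is biased in general, and later extensions to stochastic dynamics assume that the generator is already optimal. We give a discriminator of the same kind whose loss, minimized over its normalizing parameters, is the true negative log-likelihood of maximum causal entropy IRL. This holds for all dynamics, all demonstrators and every generator with bounded log-density. When the discriminator sees segments of trajectories or single steps, we compute the discrepancy exactly. It is a proximal term, and consequently adversarial training converges globally at a linear rate. In a finite problem with horizon $T$ and $A$ actions, $O(T\log(T\log A/\delta))$ rounds of discriminator fitting and generator reweighting give a cost whose log-likelihood is within $\delta$ of the best in the cost class. The bound needs no realizability and does not depend on the number of states or the scale of the costs. The contraction factor is sharp. We also prove that our scoring rule is the only one for which the equivalence is exact, and that the original GAN can diverge under best responses on a problem with three actions.
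\end{abstract}

\section{Introduction}

Inverse reinforcement learning looks for a cost function that explains demonstrated behavior. Its maximum entropy form~\cite{z08,z10} is a maximum likelihood problem, and each evaluation of the likelihood requires the solution of a control problem. Finn et al.~\cite{finn} observed that guided cost learning~\cite{gcl}, which avoids this computation by sampling, is a GAN~\cite{gan} with a structured discriminator. Their observation led to adversarial inverse reinforcement learning (AIRL)~\cite{airl}, which applies the discriminator to single steps.

Three gaps separate these methods from maximum likelihood. The equivalence in~\cite{finn} concerns an estimate of the likelihood, which can be biased unless the model or the generator is already correct. Its Boltzmann model describes a policy only when the dynamics are deterministic, and the known stochastic extension~\cite{zhan} assumes that the generator is optimal for the current cost. Finally, agreement of gradients at an optimum does not show that training reaches that optimum~\cite{nail}.

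We close these gaps at the level of expected losses. We replace the scalar $\log Z$ in the discriminator by a value function, and replace cross-entropy by its limit when generated samples are plentiful. Theorem~\ref{thm:eq} computes the resulting loss for any generator and any division of trajectories into segments. For whole trajectories it is the negative log-likelihood itself. With $n$ cuts it differs by a term that compares state distributions at the cuts. Theorem~\ref{thm:conv} shows that training removes the effect of this term at the rate $n/(n+1)$ per round, and Theorem~\ref{thm:approx} shows that errors in fitting the discriminator do not accumulate. To our knowledge, this is the first global linear convergence guarantee for this family of methods. Propositions~\ref{prop:unique}--\ref{prop:rollout} explain why the original loss cannot give such results.

The scoring rule and the use of duality are not new. In particular, the case of deterministic dynamics and whole trajectories is known from work on unnormalized models~\cite{pihlaja,poisson}. Section~\ref{sec:related} describes what we take from earlier work.

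\section{Background}

We first recall the equivalence to be improved, and then fix the model of IRL.

\subsection{Generative Adversarial Networks and Energy-Based Models}

Let $p$ be the data distribution, $q$ a generator with known density, and $e^{-c_\theta}/Z$ an energy-based model (EBM). Finn et al.~\cite{finn} train the discriminator
\begin{equation}\label{eq:finn}
D(\tau)=\frac{e^{-c_\theta(\tau)}/Z}{e^{-c_\theta(\tau)}/Z+q(\tau)}
\end{equation}
over $(\theta,Z)$ with the cross-entropy $\E_p[-\log D]+\E_q[-\log(1-D)]$. The generator minimizes $\E_q[\log(1-D)-\log D]$. They prove three facts. The optimal $Z$ satisfies
\[
Z=\int e^{-c_\theta}\,\frac{p+q}{\tilde p+q},\qquad \tilde p=e^{-c_\theta}/Z .
\]
The discriminator's gradient in $\theta$ is the corresponding estimate of the gradient of the negative log-likelihood. The generator's loss is $\E_q[c_\theta+\log q]$ plus a constant. The factor $(p+q)/(\tilde p+q)$ is the source of the bias.

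\subsection{Inverse Reinforcement Learning}

A trajectory is $\tau=(x_1,u_1,\dots,x_T,u_T)$, with $x_1\sim\mu_1$ and $x_{t+1}\sim P(\cdot\mid x_t,u_t)$. The state and action spaces are standard Borel. The action space $\U$ carries a finite reference measure $du$, which is counting measure when $\U$ is finite. Costs $c=(c_t)$ and value functions $V=(V_t)$ are bounded and measurable, with $V_{T+1}=0$.

A \emph{policy} is a sequence of densities $\pi_t(u\mid x)$ with bounded logarithms. We use the same letter for its trajectory law and write $\mu_t^\pi$ for the law of $x_t$. We put $c(\tau)=\sum_t c_t(x_t,u_t)$ and $\log\pi(\tau)=\sum_t\log\pi_t(u_t\mid x_t)$. The demonstrator $p$ only has to respect the dynamics. It may be deterministic or depend on the history.

For finite measures, $a/b$ denotes the Radon--Nikodym derivative, and
\[
\KL(a\|b)=\int\log(a/b)\,da-\int da+\int db\ \ge 0 .
\]
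The laws of any two policies have a bounded log-ratio, as do their marginals, so all divergences below are finite.

For a pair $(c,V)$ define
\[
g_t(x,u)=-c_t(x,u)+PV_{t+1}(x,u)-V_t(x),\qquad PV(x,u)=\int V(x')\,P(dx'\mid x,u).
\]
Under any trajectory law that respects the dynamics, the sum of these terms telescopes in expectation:
\begin{equation}\label{eq:tel}
\E\Big[\sum_t g_t\Bigm| x_1\Big]=-\E[c(\tau)\mid x_1]-V_1(x_1).
\end{equation}
The soft value function $V^c$ is defined backward in time by $\int e^{g_t(x,u)}du=1$, and the soft-optimal policy $\pi_c$ has the densities $e^{g_t}$ obtained from $V=V^c$. Maximum causal entropy IRL~\cite{z10} minimizes
\[
\Lc(c)=\E_p[-\log\pi_c(\tau)]=\E_p[c]+\E_{\mu_1}[V_1^c].
\]
For deterministic dynamics and a fixed initial state, $\pi_c(\tau)=e^{-c(\tau)}/Z$ and $V_1^c=\log Z$.

Equation~\eqref{eq:tel} gives $\KL(\pi\|\pi_c)=\E_\pi[c+\log\pi]+\E_{\mu_1}[V_1^c]$. Hence for every policy $\pi$,
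\begin{equation}\label{eq:phi}
\Lc(c)=\Phi(c,\pi)+\KL(\pi\|\pi_c),\qquad\text{where }\ \Phi(c,\pi)=\E_p[c]-\E_\pi[c+\log\pi].
\end{equation}

\section{GANs and Causal IRL}

We describe the discriminator and compute its loss. We then derive convergence from that computation, and finally ask which parts of the construction are forced.

\subsection{A discriminator for segments of trajectories}

Divide $\{1,\dots,T\}$ into $n+1$ intervals, called \emph{segments}. The \emph{cuts} are the $n$ times $s>1$ at which a segment begins. Given a generator policy $q$, the discriminator for a segment $B$ is
\[
D_B=\frac{\prod_{t\in B}e^{g_t}}{\prod_{t\in B}e^{g_t}+\prod_{t\in B}q_t},
\qquad\text{with log odds}\quad f_B=\sum_{t\in B}(g_t-\log q_t).
\]
Its parameters are $c$ and $V$. For $n=0$, deterministic dynamics and a fixed initial state, this is Equation~\eqref{eq:finn} with $\log Z=V_1$. For $n=T-1$ it is the single-step discriminator of~\cite{airl}, in the form used in~\cite{zhan}.

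We train it with the loss
\[
\sum_B\big(\E_p[-f_B]+\E_q[e^{f_B}]-1\big).
\]
This scoring rule is standard in density-ratio estimation~\cite{nwj,pihlaja}. Up to a constant, it is the limit as $\nu\to\infty$ of the cross-entropy $\E_p\log(1+\nu e^{-f})+\nu\,\E_q\log(1+e^f/\nu)$ with $\nu$ generated samples per demonstration. Applying Equation~\eqref{eq:tel} and dropping $\E_p[\log q]$, which does not involve the discriminator, leaves
\begin{equation}\label{eq:loss}
L_q(c,V)=\E_p[c]+\E_{\mu_1}[V_1]+\sum_B\big(\E_q[e^{f_B}]-1\big).
\end{equation}
This is jointly convex in $(c,V)$. When $V=V^c$, each $e^{f_B}$ is a product of likelihood ratios of actions and has mean one. Therefore
\begin{equation}\label{eq:touch}
L_q(c,V^c)=\Lc(c).
\end{equation}

The discriminator also defines a \emph{reweighted generator}
\[
q^+_t(u\mid x)\ \propto\ q_t(u\mid x)\,\E_q[e^{f_B}\mid x_t=x,\,u_t=u],\qquad t\in B,
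\]
where we take a version of the conditional expectation with bounded logarithm. This is the maximum likelihood fit to the generator's own samples, each weighted by its odds of being real. For single steps it is simply $q_t^+\propto e^{g_t}$.

\subsection{Equivalence between the discriminator's loss and the likelihood}

Write $\pi_B$ for the law of $(x_t,u_t)_{t\in B}$ under $\pi$, and let
\[
R(\pi,q)=\sum_{\text{cuts }s}\KL(\mu_s^\pi\|\mu_s^q).
\]
In statements about gradients, $\theta\mapsto c_\theta$ is assumed differentiable in the supremum norm. Policies with the same trajectory law are identified.

\begin{theorem}\label{thm:eq}
Fix any dynamics, demonstrator $p$, generator $q$ and cost $c$. The function $L_q(c,\cdot)$ has a minimizer if $n=0$, or if the state and action spaces are finite. Whenever $V$ is a minimizer, the following hold.
\begin{enumerate}
\item The odds are exact importance weights: $e^{f_B}=q^+_B/q_B$ for every segment. The policy $q^+$ is the unique minimizer of $\KL(\pi\|\pi_c)+R(\pi,q)$.
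\item The discriminator's loss and gradient are
\[
L_q(c,V)=\Lc(c)-\min_\pi\big\{\KL(\pi\|\pi_c)+R(\pi,q)\big\},\qquad
\partial_\theta L_q=\E_p[\partial_\theta c_\theta]-\E_{q^+}[\partial_\theta c_\theta].
\]
\item The generator's loss $\sum_B\E_q[\log(1-D_B)-\log D_B]$ equals $\KL(q\|\pi_c)+\E_{\mu_1}[V_1-V_1^c]$. This identity holds for every $V$.
\end{enumerate}
In particular, for whole trajectories $(n=0)$ and every generator,
\[
V_1=V_1^c\ \text{ a.s.},\qquad q^+=\pi_c,\qquad L_q(c,V)=\Lc(c),\qquad \partial_\theta L_q=\partial_\theta\Lc .
\]
\end{theorem}

The proof starts from one identity. Let $m_B=e^{f_B}q_B$. If $B$ begins at time $s$, the Markov property gives
\begin{equation}\label{eq:ratio}
\log(\pi_B/q_B)=\log(\mu_s^\pi/\mu_s^q)(x_s)+\sum_{t\in B}\log(\pi_t/q_t).
\end{equation}
All policies share $\mu_1$, so
\begin{equation}\label{eq:chain}
\sum_B\KL(\pi_B\|q_B)=R(\pi,q)+\KL(\pi\|q).
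\end{equation}
Also $\KL(\pi_B\|m_B)=\KL(\pi_B\|q_B)-\E_\pi[f_B]+\E_q[e^{f_B}]-1$, while Equation~\eqref{eq:tel} gives $-\sum_B\E_\pi[f_B]=\E_\pi[c+\log q]+\E_{\mu_1}[V_1]$. Summing over $B$, we obtain for all $c$, $V$ and $\pi$
\begin{equation}\label{eq:master}
L_q(c,V)=\Phi(c,\pi)-R(\pi,q)+\sum_B\KL(\pi_B\|m_B).
\end{equation}

\subsubsection{$V$ makes the odds exact importance weights}

We begin with existence. If $n=0$, Equation~\eqref{eq:master} with $\pi=\pi_c$ gives $L_q(c,V)\ge\Lc(c)$ for all $V$. By Equation~\eqref{eq:touch}, $V^c$ is then a minimizer.

For finite spaces, take $\pi=q$ instead. Up to a term free of $V$, the loss is $\sum_B\E_q[e^{f_B}-1-f_B]$. This is a continuous coercive function of the values of the $f_B$ on segments of positive probability. As $V$ varies those values range over an affine subspace, so the minimum is attained.

Now let $V$ be any minimizer. For $t\in B$, let $\rho_t$ be the marginal of $m_B$ on $(x_t,u_t)$. Its conditional law of $u_t$ given $x_t$ is $q_t^+$. Adding $\eta h$ to $V_t$, for a bounded function $h$, subtracts $\eta h$ from $g_t$ and, if $t\ge2$, adds $\eta Ph$ to $g_{t-1}$. The derivative of the loss at $\eta=0$ must vanish, so
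\[
\int h\,d\rho_1=\int h\,d\mu_1,\qquad \int h\,d\rho_t=\int Ph\,d\rho_{t-1}\quad(t\ge2).
\]
By induction on $t$, $\rho_t$ is the law of $(x_t,u_t)$ under $q^+$.

Thus $m_B$ and $q_B^+$ are probability measures with the same marginal at each time. By Equation~\eqref{eq:ratio}, the function $\log(m_B/q_B^+)=f_B-\log(q_B^+/q_B)$ is a sum of bounded functions of single pairs $(x_t,u_t)$. It therefore has the same integral under both measures, which means that
\[
\KL(m_B\|q_B^+)=-\KL(q_B^+\|m_B).
\]
Both divergences are nonnegative, so $m_B=q_B^+$.

\subsubsection{$c$ optimizes the likelihood up to a proximal term}

Substitute $m_B=q_B^+$ in Equation~\eqref{eq:master} and apply Equation~\eqref{eq:chain}. For every policy $\pi$,
\begin{equation}\label{eq:three}
L_q(c,V)=\Phi(c,\pi)-R(\pi,q)+R(\pi,q^+)+\KL(\pi\|q^+).
\end{equation}
By Equation~\eqref{eq:phi}, this says that
\[
\KL(\pi\|\pi_c)+R(\pi,q)=\Lc(c)-L_q(c,V)+R(\pi,q^+)+\KL(\pi\|q^+).
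\]
The last two terms are nonnegative, and their sum vanishes exactly at $\pi=q^+$. This proves the rest of the first claim and the formula for the loss. Differentiating Equation~\eqref{eq:loss} gives $\E_p[\partial_\theta c_\theta]-\sum_t\int\partial_\theta c_{\theta,t}\,d\rho_t$, which is the stated gradient.

If $n=0$ then $R=0$, so $q^+=\pi_c$ and $L_q(c,V)=\Lc(c)$. With $V$ held fixed, $L_q(c_{\theta'},V)-\Lc(c_{\theta'})$ is nonnegative and vanishes at $\theta'=\theta$. Both terms are differentiable, the second by the recursion defining $V^c$, so their gradients agree. Finally, the equality of $m_B$ and $\pi_c$ says that $\sum_tg_t$ is almost surely the same for $V$ and for $V^c$. Equation~\eqref{eq:tel} then gives $V_1=V_1^c$ almost surely.

\subsubsection{The generator optimizes the causal entropy objective}

By Equation~\eqref{eq:tel}, the generator's loss is
\[
-\sum_B\E_q[f_B]=\E_q[c+\log q]+\E_{\mu_1}[V_1]=\KL(q\|\pi_c)+\E_{\mu_1}[V_1-V_1^c].
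\]
This completes the proof of Theorem~\ref{thm:eq}. \qed

\subsection{Adversarial training converges at a linear rate}

With whole trajectories, one exact fit of the discriminator solves the IRL problem. However, the weights are then ratios of trajectory probabilities, whose variance can grow exponentially with $T$. With single steps they are ratios of state--action marginals, and the price is the proximal term in Theorem~\ref{thm:eq}. We show that iteration removes it.

Let $n\ge1$, let $\C$ be any class of costs, and let $q^0$ be any policy. Round $k=1,2,\dots$ has two steps:
\begin{enumerate}
\item Choose $(c^k,V^k)$ to minimize $L_{q^{k-1}}$ over $c\in\C$ and all $V$.
\item Let $q^k$ be the reweighted generator.
\end{enumerate}
Define
\[
\beta=1+\frac1n,\qquad
\bar c^K=\frac{\sum_{k=1}^K\beta^{k-1}c^k}{\sum_{k=1}^K\beta^{k-1}},\qquad
\Ls=\inf_{c\in\C}\Lc(c),\qquad
\Delta=\sup_{c\in\operatorname{conv}\C}\KL(\pi_c\|q^0).
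\]
If $q^0$ is uniform and $\U$ is finite, then $\Delta\le T\log|\U|$. If $q^0$ is uniform and $|c_t|\le M$ on $\C$, then $\Delta\le2TM$, because $\pi_c$ minimizes $\E_\pi[c]+\KL(\pi\|q^0)$.

\begin{theorem}\label{thm:conv}
Suppose the minimum in each round is attained.
\begin{enumerate}
\item For every class $\C$ and every $K\ge1$,
\[
\Lc(\bar c^K)\le\Ls+\frac{\Delta}{\beta^K-1}.
\]
In particular, $K\ge T\log(1+\Delta/\delta)$ rounds give $\Lc(\bar c^K)\le\Ls+\delta$.
\item If $\C$ is convex and $c^*$ minimizes $\Lc$ on $\C$, the generators converge to $\pi^*=\pi_{c^*}$:
\[
R(\pi^*,q^k)\le\Big(\frac n{n+1}\Big)^kR(\pi^*,q^0),\qquad
\KL(\pi^*\|q^k)\le n\Delta\Big(\frac n{n+1}\Big)^{k-1}.
\]
\item For every $n$ and $k$, the factor $(n/(n+1))^k$ in the bound on $R$ is the best possible.
\end{enumerate}
\end{theorem}

The demonstrator need not be optimal for any cost in $\C$. If $\C$ is not convex, $\bar c^K$ is an ensemble of its members. The minima are attained, for example, when the spaces are finite and $\C$ is compact, since $\min_VL_q(c,V)$ is then finite and convex in $c$, hence continuous.

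\subsubsection{The cost converges}

By Equation~\eqref{eq:touch}, $L_{q^{k-1}}(c^k,V^k)\le\Ls$. Equation~\eqref{eq:three} then gives, for every policy $\pi$,
\begin{equation}\label{eq:step}
\Phi(c^k,\pi)-\Ls\le R(\pi,q^{k-1})-R(\pi,q^k)-\KL(\pi\|q^k).
\end{equation}
Each state is a function of the trajectory, so the data processing inequality gives
\begin{equation}\label{eq:dp}
R(\pi,q)\le n\,\KL(\pi\|q).
\end{equation}
The right side of Equation~\eqref{eq:step} is therefore at most $R(\pi,q^{k-1})-\beta R(\pi,q^k)$. Multiply by $\beta^{k-1}$ and sum over $k$. The right side telescopes, $\Phi$ is affine in $c$, and the weights sum to $n(\beta^K-1)$. Hence
\[
\Phi(\bar c^K,\pi)-\Ls\le\frac{R(\pi,q^0)}{n(\beta^K-1)}\le\frac{\KL(\pi\|q^0)}{\beta^K-1}.
\]
Take $\pi=\pi_{\bar c^K}$ and use Equation~\eqref{eq:phi}. The number of rounds follows from $\log\beta\ge1/(n+1)\ge1/T$.

\subsubsection{The generator converges}

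Let $c\in\C$. By the case $n=0$ of Theorem~\ref{thm:eq}, the derivative of $\Lc$ at $c^*$ in the direction $c-c^*$ is
\[
\E_p[c-c^*]-\E_{\pi^*}[c-c^*]=\Phi(c,\pi^*)-\Ls .
\]
It is nonnegative because $c^*$ is a minimizer over a convex set. Equation~\eqref{eq:step} with $\pi=\pi^*$ thus gives
\[
R(\pi^*,q^k)+\KL(\pi^*\|q^k)\le R(\pi^*,q^{k-1}).
\]
By Equation~\eqref{eq:dp}, the left side is at least $\beta R(\pi^*,q^k)$, which proves the first bound. The second follows from $\KL(\pi^*\|q^k)\le R(\pi^*,q^{k-1})$ and $R(\pi^*,q^0)\le n\Delta$.

\subsubsection{The rate is sharp}\label{sec:sharp}

Let $\U=\{-1,1\}$, fix $x_1$, and let $x_t=u_1$ for all $t\ge2$. Take $\C=\{0\}$, so that $\pi^*$ is uniform. Suppose that $q$ has log odds $\lambda$ at the first step and is uniform afterward. By Theorem~\ref{thm:eq}, $q^+$ minimizes $\KL(\pi\|\pi^*)+n\KL(\pi_1\|q_1)$. It therefore has the same form as $q$, with log odds $\lambda/\beta$. Since $R(\pi^*,q)=n\log\cosh(\lambda/2)$, starting from $q^0=q$ gives
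\[
\frac{R(\pi^*,q^k)}{R(\pi^*,q^0)}=\frac{\log\cosh(\beta^{-k}\lambda/2)}{\log\cosh(\lambda/2)}\longrightarrow\beta^{-k}\qquad(\lambda\to\infty).
\]
This completes the proof of Theorem~\ref{thm:conv}. \qed

\subsection{Errors in the discriminator do not accumulate}

For single steps we can dispense with exact minimizers, in general spaces, under a coverage condition on the state marginals.

\begin{theorem}\label{thm:approx}
Let $n=T-1\ge1$, and suppose that each $(c^k,V^k)$ is within $\varepsilon$ of the infimum in its round. Let $\pi=\pi_{\bar c^K}$, and suppose that $\chi^2(\mu_t^\pi\|\mu_t^{q^k})\le C$ for all $t$ and $1\le k\le K$. Then
\[
\Lc(\bar c^K)\le\Ls+\frac{\Delta}{\beta^K-1}+\varepsilon+T(T+1)\sqrt{C\varepsilon}.
\]
\end{theorem}

\begin{proof}
Fix a round, and write $q=q^{k-1}$, $q^+=q^k$ and $\mu_t^+=\mu_t^{q^+}$. Let $a_t$ be the state marginal of $m_t=m_{\{t\}}$, so that $m_t(dx,du)=a_t(dx)\,q_t^+(u\mid x)\,du$. Let $b_1=\mu_1$, and for $t\ge2$ let $b_t$ be the image of $m_{t-1}$ under $P$. The measures $a_t$, $b_t$ and $\mu_t^+$ have bounded log-ratios. Write $\Hel(a,b)^2=\int(\sqrt{a/b}-1)^2\,db$ for the squared Hellinger distance.

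Add $h=\frac12\log(a_t/b_t)$ to $V_t$. We have $e^{Ph}\le Pe^h$, which we use for $t\ge2$, and $h\le e^h-1$, which we use for $t=1$. The change in $L_q$ is therefore at most
\[
\int(e^{-h}-1)\,da_t+\int(e^h-1)\,db_t=-\Hel(a_t,b_t)^2 .
\]
The loss cannot fall by more than $\varepsilon$, so $\Hel(a_t,b_t)\le\sqrt\varepsilon$.

The measures $b_{t+1}$ and $\mu^+_{t+1}$ are the images of $a_t$ and $\mu_t^+$ under the same Markov kernel, so $\Hel(b_{t+1},\mu^+_{t+1})\le\Hel(a_t,\mu_t^+)$. Since $b_1=\mu_1^+$, the triangle inequality gives $\Hel(a_t,\mu_t^+)\le t\sqrt\varepsilon$.

Put $r=\sqrt{a_t/\mu_t^+}-1$. Using $\log(1+r)\le r$ and then Cauchy--Schwarz,
\begin{align*}
\KL(\mu_t^\pi\|\mu_t^+)-\KL(\mu_t^\pi\|a_t)
&=2\int\log(1+r)\,d\mu_t^\pi-\int(2r+r^2)\,d\mu_t^+\\
&\le2\int r\,d(\mu_t^\pi-\mu_t^+)\le2t\sqrt{C\varepsilon}.
\end{align*}
By the chain rule, the last sum in Equation~\eqref{eq:master} equals $\KL(\pi\|q^+)+\sum_t\KL(\mu_t^\pi\|a_t)$. It is thus at least $\KL(\pi\|q^+)+R(\pi,q^+)-T(T+1)\sqrt{C\varepsilon}$. Since $L_q(c^k,V^k)\le\Ls+\varepsilon$, Equation~\eqref{eq:step} holds with $\varepsilon+T(T+1)\sqrt{C\varepsilon}$ added on the right. The weighted average used for Theorem~\ref{thm:conv} finishes the proof.
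\end{proof}

\subsection{The loss does not require a model of the dynamics}\label{sec:free}

The dynamics enter the log odds through $PV$. Two standard devices remove this dependence without changing the loss.

For single steps, let $\hat f_t=-c_t(x_t,u_t)+V_{t+1}(x_{t+1})-V_t(x_t)-\log q_t(u_t\mid x_t)$ be the log odds computed from an observed transition. Its conditional mean given $(x_t,u_t)$ is $f_t=f_{\{t\}}$. Since $e^f=\max_{w>0}w(f+1-\log w)$, we have, as in~\cite{dai},
\[
\E_q[e^{f_t}]=\max_{w}\ \E_q\big[w(x_t,u_t)\,\big(\hat f_t+1-\log w(x_t,u_t)\big)\big],
\]
where $w$ ranges over functions with bounded logarithm. Each round is then a game on ordinary rollouts, affine in $(c,V)$ and concave in $w$. The best response $w=e^{f_t}$ supplies the next generator, $q_t^+\propto q_tw$.

For arbitrary segments, suppose that a simulator can redraw successor states. Given $\tau$, compute independent unbiased estimates $\hat f_B^{(1)},\hat f_B^{(2)},\dots$ of $f_B$ from fresh successors, and draw an independent $N\sim\mathrm{Poisson}(1)$. The Poisson estimator~\cite{beskos} satisfies
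\[
\E\Big[\prod_{j=1}^N\big(1+\hat f_B^{(j)}\big)\Bigm|\tau\Big]=\sum_{j\ge0}\frac{e^{-1}(1+f_B)^j}{j!}=e^{f_B}.
\]
The loss thus has an unbiased estimate that uses one extra transition per step on average.

\subsection{The changes to the GAN are necessary}

We have changed the scoring rule, used either an inner maximization or extra transitions, and updated the generator by reweighting. We consider these in turn.

\subsubsection{Only one scoring rule is exact}

\begin{proposition}\label{prop:unique}
Let $\ell_1,\ell_0:\mathbb R\to\mathbb R$ be differentiable, with $\ell_0$ strictly convex. Consider problems with $T=1$, one state and finitely many actions, so that $f=-c-V-\log q$. Suppose that for all positive $p,q$ and all $c$, the minimum over $V$ of $\E_p[\ell_1(f)]+\E_q[\ell_0(f)]$ is attained and equals $\Lc(c)+\kappa(p,q)$. Then, up to additive constants, $\ell_1(s)=-s$ and $\ell_0(s)=e^{s-s_0}$ for some $s_0$.
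\end{proposition}

\begin{proof}
Fix $c$ and a minimizing $V$. With this $V$ held fixed, the loss minus $\Lc$ is minimized at $c$. Its derivative in each $c(u)$ vanishes, which gives
\[
\frac pq\,\big(1+\ell_1'(f)\big)+\ell_0'(f)=\frac{\pi_c}{q}\qquad\text{at every action.}
\]
Given $y\ne0$, choose a problem with three pairs of actions on which $\pi_c/q$ equals $1$, $e^y$ and $e^{-y}$, and choose $p$ so that $p/q$ differs within each pair. We have $f=s+\log(\pi_c/q)$ for a constant $s$. Comparing the two equations in each pair gives $\ell_1'(f)=-1$ and $\ell_0'(f)=\pi_c/q$. In particular $\ell_0'(s)=1$, so by strict convexity $s=s_0$ does not depend on $y$. Hence $\ell_1'(s_0+y)=-1$ and $\ell_0'(s_0+y)=e^y$ for all $y$.
\end{proof}

The bias of cross-entropy can be large enough to prevent convergence.

\begin{proposition}\label{prop:diverge}
Let $T=1$, $\U=\{-1,0,1\}$ and $c_\theta(u)=-\theta u$, and let the demonstrator always choose $0$. The likelihood is maximized at $\theta=0$. If the two players of the cross-entropy GAN in Equation~\eqref{eq:finn} alternate exact best responses from any $\theta_0\ne0$, then $|\theta_k|\to\infty$.
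\end{proposition}

\begin{proof}
Here $\Lc=\log(1+2\cosh\theta)$, and the generator's best response to $\theta$ is $q(u)\propto e^{\theta u}$. A discriminator with parameter $\theta'$ has log odds $b+su$, where $s=\theta'-\theta$ and $b$ is free. Its loss
\[
\log(1+e^{-b})+\sum_uq(u)\log(1+e^{b+su})
\]
is coercive and has a positive definite Hessian. The best response $\theta'$ is therefore unique and continuous in $\theta$, and it is odd by symmetry. With $\sigma$ the sigmoid, the first-order conditions are
\[
q(1)\sigma(b+s)=q(-1)\sigma(b-s)=:a,\qquad 1-\sigma(b)=q(0)\sigma(b)+2a .
\]
Let $\theta>0$. The first condition forces $s<0$. If $b\le0$, then $a^2\le q(1)q(-1)\sigma(s)\sigma(-s)\le q(1)q(-1)/4$, so $2a<(q(1)+q(-1))/2$. The right side of the second condition would be below $1/2$ while the left side is at least $1/2$. Hence $b>0$, and
\[
e^{2\theta}=\frac{1+e^{-b}e^{|s|}}{1+e^{-b}e^{-|s|}}<e^{|s|},
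\]
where the inequality is equivalent to $(e^{|s|}-1)(1-e^{-b})>0$. Thus $\theta'<-\theta$, and $|\theta_k|$ is strictly increasing. By continuity, a finite limit would be a point $\theta>0$ with $|\theta'|=\theta$, which we have just excluded.
\end{proof}

On this problem, the loss in Equation~\eqref{eq:loss} returns $\theta=0$ in one round from any generator.

\subsubsection{Minimizing an average over rollouts is not enough}

Each device in Section~\ref{sec:free} adds something to plain loss minimization. Some addition is unavoidable, whatever the architecture.

\begin{proposition}\label{prop:rollout}
There is a family of two-step problems with dynamics $P_\alpha$, sharing one demonstrator and one generator policy, for which no real-valued function $\ell$ and set $\Psi$, both independent of $\alpha$, satisfy
\[
\inf_{\psi\in\Psi}\ \E_{\tau\sim p,\ \tau'\sim q}\big[\ell(c,\psi,\tau,\tau')\big]=\Lc(c)+\kappa(\alpha)\qquad\text{for all $c$ and $\alpha$}
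\]
with finite constants $\kappa(\alpha)$.
\end{proposition}

\begin{proof}
There are two actions and a fixed initial state. Action $0$ leads to a state $x^0$. Action $1$ leads to $x^+$ with probability $\alpha\in(0,1)$ and to $x^-$ otherwise. The demonstrator always chooses $0$, and the generator is uniform. The law of $\tau$ is a fixed point mass and the law of $\tau'$ is affine in $\alpha$, so the left side is concave in $\alpha$.

Let $c_1=0$, and let $c_2$ equal $0$, $-M$ and $M$ at $x^0$, $x^+$ and $x^-$. Then $\Lc(c)=\log2+\log(1+e^{M(2\alpha-1)})$. Concavity at $\alpha=\frac14,\frac12,\frac34$ requires
\[
\log2+\kappa(\tfrac12)\ge\tfrac M4+\tfrac12\kappa(\tfrac14)+\tfrac12\kappa(\tfrac34),
\]
which fails for large $M$.
\end{proof}

\subsubsection{Fully re-optimizing the generator can diverge}

For $n=0$, reweighting produces the generator's best response $\pi_c$. With cuts the two updates differ, and Theorem~\ref{thm:conv} fails for best responses. Take the problem of Section~\ref{sec:sharp} with a uniform demonstrator and costs $c_\theta(\tau)=-\theta u_1/2$, $\theta\in\mathbb R$. By Theorem~\ref{thm:eq}, $q^+$ has first-step log odds $(\theta+n\lambda)/(n+1)$, and the convex loss is stationary in $\theta$ exactly when these vanish. The discriminator therefore chooses $\theta=-n\lambda$. Replacing $q$ by $\pi_{c_\theta}$ sends $\lambda$ to $-n\lambda$, which diverges for $n\ge2$ and $\lambda\neq0$. Reweighting reaches the correct policy in one round.

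\section{GANs for training EBMs over sequences}

Let $E$ be an energy on $\U^T$, where $\U$ is a finite alphabet and $T\ge2$. Take the state to be the prefix generated so far, and charge $E$ as the cost of the last step. Then $\pi_c=e^{-E}/Z$, and a generator is an autoregressive model. Use one segment per symbol and start from the uniform generator. For any compact class of energies, Theorem~\ref{thm:conv} gives an averaged energy whose log-likelihood is at least the best in the class minus $\delta$ after
\[
\big\lceil T\log(1+T\log|\U|/\delta)\big\rceil
\]
rounds. No mixing time or bound on the energy appears.

For a single fixed energy, the same procedure learns a sampler and computes the partition function. At the optimal $V$ each weight has mean one, so $L_q=\E_p[E]+V_1$. Taking $\pi=\pi_c$ in the minimum in Theorem~\ref{thm:eq}, and then applying Theorem~\ref{thm:conv}, gives
\[
0\le\log Z-V_1^k\le R(\pi_c,q^{k-1})\le T^2\log|\U|\,(1-1/T)^{k}.
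\]
These bounds count rounds. Any computational hardness of the EBM remains in the problem of fitting the discriminator.

\section{Related Work}\label{sec:related}

Fu et al.~\cite{airl} carried the argument of~\cite{finn} over to single steps and introduced a shaping term. Their reward recovery result assumes deterministic dynamics, and a recent survey~\cite{rust} still describes the stochastic case as approximate. Arenz \& Neumann~\cite{nail} pointed out that the gradient argument for AIRL applies only after convergence. They proved convergence of a related scheme for a reverse KL objective, assuming an optimal discriminator. Zhan et al.~\cite{zhan} placed $PV$ in the discriminator and learned a transition model. Their equivalence assumes that the generator and the advantage function are soft-optimal for the current reward. Theorem~\ref{thm:eq} needs no such assumption, and Theorem~\ref{thm:conv} allows a restricted and misspecified cost class.

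For EBMs, the discriminator of~\cite{finn} is that of noise-contrastive estimation~\cite{nce}. Goodfellow~\cite{goodfellow} showed that its gradient is proportional to the likelihood gradient when the noise equals the model. The exactness of our scoring rule with a scalar normalizer appears in Pihlaja et al.~\cite{pihlaja} and Barthelm\'e \& Chopin~\cite{poisson}. In the stochastic case, minimizing over $V$ selects a martingale penalty, which is an entropy-regularized counterpart of pathwise duality in stochastic control~\cite{rogers,bss}. The obstruction in Proposition~\ref{prop:rollout} is related to the double sampling problem~\cite{baird}.

For single steps and a fixed cost, the duality behind Theorem~\ref{thm:eq} is that of relative entropy policy search~\cite{reps,oreps}, which also updates its policy by reweighting. The closest algorithm is that of Viano et al.~\cite{viano}, who apply the proximal point method to an unregularized imitation objective and obtain a rate of $O(1/K)$ in the number of rounds. Equation~\eqref{eq:three} is a three-point identity of the kind used for Bregman proximal methods~\cite{ct}, and geometric weighting is familiar from relative strong convexity~\cite{lfn}. Our contribution is the observation that the generator's density in the discriminator turns the action part of the proximal term into the causal entropy. The remaining part is controlled by Equation~\eqref{eq:dp}, which gives a linear rate for the likelihood of the learned cost.

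Other guarantees for regularized IRL and adversarial imitation count gradient steps or samples and are polynomial in $1/\delta$~\cite{zeng,renard,zhou}. They are not directly comparable with our count of rounds. Schlaginhaufen \& Kamgarpour~\cite{fast} prove fast statistical rates, for linear costs, for the minimizer of $\E_p[c]+\E_{\mu_1}[V_1^c]$ with $p$ replaced by the empirical distribution. The proofs of Theorems~\ref{thm:eq}--\ref{thm:approx} use $p$ only through $\E_p[c]$, so they apply unchanged to that objective.

\section{Discussion}

A discriminator that knows the generator's density can compute the likelihood of maximum causal entropy IRL exactly, under stochastic dynamics and with a generator that is far from optimal. Cutting trajectories into segments turns this computation into a proximal step, and the number of cuts determines the worst-case rate of convergence.

Our results concern expected losses, with unrestricted value functions and generators. A restricted value class is covered only through the error $\varepsilon$ in Theorem~\ref{thm:approx}, and we have not bounded the number of rollouts needed to make that error small. Such a bound would have to account for exploration. It could also guide the choice of segment length, which trades the variance of the weights against the number of rounds.

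\end{document}
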